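\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\xh}[1]{\hat{x}^{(#1)}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Regularization under unknown monotone noise:\\
a water-filling formula for the adaptive risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
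\maketitle

\begin{abstract}
How well can a linear inverse problem be solved from one data set when neither
the size nor the colour of the noise is known? We study a sequence model whose
noise amplitudes are the product of a known non-decreasing weight, possibly
constant, and an unknown non-decreasing factor. The solution is fixed or
Gaussian, with second moments below an unknown non-increasing envelope. We define
a non-asymptotic rate by a water-filling formula. For Gaussian noise it is a lower
bound for the maximal risk of every estimator that has the oracle order at the
zero solution. One such estimator, a cut-off rule computed from the
quasi-optimality functional, attains the rate for all envelopes at once. This
holds up to a constant if weight and factor satisfy a weak regularity condition
and consecutive values of the factor have bounded ratio; large ratios cost a
logarithmic factor. For doubling noise amplitudes the rule satisfies an oracle
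inequality for every solution.
\end{abstract}

\section{Introduction}

Suppose that an element $x$ of a Hilbert space $X$ is to be recovered from a
single noisy observation of $Ax$, where $A$ is compact. Optimal regularization
balances the bias against the propagated noise. In many applications the second
quantity is no better known than the first. Bakushinskii (1984) proved that for
arbitrary deterministic noise no method can then converge in the worst case. Yet
the quasi-optimality criterion (Tikhonov and Arsenin 1977), which minimizes the
distance between consecutive regularized solutions, often gives good results.

Bauer and Rei{\ss} (2008) explained this by averaging over $x$. They draw the
coefficients of $x$ from a Gaussian prior and assume that mean squared bias and
variance behave geometrically along a subsampling of the cut-off levels. Using
that subsampling, quasi-optimality has the order of the best cut-off for all
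moments below a critical one, although it knows neither the level nor the colour
of the noise. Their prior bounds the signal from below as well as from above,
whereas a smoothness assumption only bounds it from above. It is therefore natural
to ask what the best possible accuracy is when the noise is unknown and only an
upper bound on the signal, itself unknown, is assumed.

Later work has treated neighbouring questions. Kindermann and Neubauer (2008)
prove convergence of quasi-optimality under a Muckenhoupt condition on the noise;
the optimal order needs in general a further regularity condition on $x$, see also
Kindermann and Raik (2018). For Gaussian noise with polynomially decaying spectrum
the Muckenhoupt condition fails almost surely in exponentially ill-posed problems
(Kindermann, Pereverzyev and Pilipenko 2018). Golubev (2011) and Jahn (2022) treat
white noise of unknown level. Bauer (2010) and Harrach, Jahn and Potthast (2020)
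allow coloured noise, but use repeated measurements. For known noise the theory is
well developed. Adaptation to $x$ is free in moderately ill-posed problems
(Cavalier, Golubev, Picard and Tsybakov 2002) and can cost a power of the
logarithm in severely ill-posed ones (Tsybakov 2000; Cavalier, Golubev, Lepski and
Tsybakov 2004; Li and Werner 2023).

Here we answer the question for noise whose amplitudes in solution space, divided
by a known weight, are non-decreasing. The signal envelope and the noise amplitude
form a valley, and quasi-optimality looks for its lowest point. We find that the
optimal risk is governed by the level reached when a prescribed volume of water is
poured into this valley, drawn on a logarithmic scale. Theorem~\ref{ThmMain} gives
the resulting rate $\rho$ as a lower bound at each single pair of envelope and
Gaussian noise, for all estimators that have the oracle order at $x=0$. It also
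gives one rule that attains $\rho$ up to a constant, under a regularity condition
which all the usual degrees of ill-posedness satisfy, as long as the unknown factor
grows by a bounded ratio per step. For faster growth a logarithmic gap remains.
The risk is maximized over Gaussian laws of $x$ below the envelope, and these
include all fixed $x$ below it.

The rule needs no subsampling. For doubling noise amplitudes it has the order of
the best cut-off for every fixed $x$, and with constant weight doubling is also
necessary for this (Theorem~\ref{ThmOracle}). In the setting of Bauer and
Rei{\ss}, with monotone spectra and essentially non-decreasing block lengths, it
is optimal on average for any prescribed moment (Theorem~\ref{ThmAverage}).

Section~\ref{SecFrame} introduces the model and the rule, and
Section~\ref{SecAnalysis} states the results. In Section~\ref{SecAppl} we evaluate
the formula for white noise and for exponentially ill-posed problems.
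Section~\ref{SecPersp} lists what remains open. All proofs of the theorems are in
Section~\ref{SecProofs}.

\section{The framework}\label{SecFrame}

\subsection{Observations and estimators}

Let $A$ be injective with singular values $\lambda(1)\ge\lambda(2)\ge\dots$ and
singular basis $(u_k)$ of $X$. If the noise has amplitude $\varepsilon(k)$ in the
$k$th coordinate of the data, division by $\lambda(k)$ leads to the model
\begin{equation}\label{EqModel}
\tilde x_k=x_k+\sigma(k)\xi_k,\qquad \sigma(k)=\varepsilon(k)/\lambda(k),\qquad k\ge1 .
\end{equation}
An estimator $\hat x$ is any measurable function of $(\tilde x_k)$ with values in
$X$. The spectral cut-off estimators are
$\xh{n}=\sum_{k\le n}\tilde x_ku_k$, $n\ge1$.

Throughout, $x$ is a Gaussian random element of $X$ independent of $(\xi_k)$. It
need not be centred and may be degenerate, so that every fixed $x\in X$ is
included. We fix a moment $\alpha\ge1$, write $\norm{\cdot}_p$ for the $L^p$-norm
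of a real random variable, and put
\[
R_\alpha(\hat x)=\E[\norm{\hat x-x}^\alpha]^{1/\alpha},\qquad
s(n)=\sum_{k\le n}\sigma(k)^2,\qquad b_x(n)=\sum_{k>n}\E[x_k^2].
\]
For standard normal $\xi_k$ we have $R_2(\xh n)^2=b_x(n)+s(n)$.

\subsection{Assumptions}

What is known about the noise amplitudes is expressed by a weight
$1=w(1)\le w(2)\le\dots$. We write $W(n)=\sum_{k\le n}w(k)^2$.

\begin{assumption}[noise amplitudes]\label{AssMono}
The sequence $\sigma$ belongs to the class $\cS(w)$ of positive sequences for
which $\theta(k):=\sigma(k)/w(k)$ is non-decreasing.
\end{assumption}

For $w=1$ this only says that the noise spectrum decays no faster than the
singular values. For $w=\lambda(1)/\lambda$ it says that $\varepsilon$ is
non-decreasing, which covers white noise of unknown level. Powers of
$\lambda(1)/\lambda$ give the cases in between.

\begin{assumption}[noise distribution]\label{AssNoise}
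For a known $K\ge1$, each $\xi_k$ has a conditional density given
$\xi_1,\dots,\xi_{k-1}$ which is bounded by $K$, and for all $p\ge1$ and all finitely
supported real sequences $(a_k)$
\[
\Big\lVert\Big(\sum_k a_k^2\xi_k^2\Big)^{1/2}\Big\rVert_p
\le K\Big(\sum_ka_k^2+p\max_ka_k^2\Big)^{1/2}.
\]
\end{assumption}

\begin{example}
Independent standard normal variables satisfy this with $K=1$. Indeed, for
$Y=\sum a_k^2\xi_k^2$ integration by parts gives
$\E[Y^{i+1}]\le(\sum a_k^2+2i\max a_k^2)\E[Y^i]$. By diagonalization, the assumption
holds for every centred Gaussian sequence whose finite covariance matrices have
their eigenvalues in $[K^{-2},K^2]$. The correlations need not be known. If
$\sigma/w$ is monotone only up to a known factor, that factor can be moved into $K$.
\end{example}

These two assumptions are in force from now on. The next one describes the
solutions over which the risk will be maximized.

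\begin{assumption}[envelope]\label{AssEnv}
The sequence $\gamma(1)\ge\gamma(2)\ge\dots\ge0$ is square summable, and
$b(n):=\sum_{k>n}\gamma(k)^2$ satisfies $b(1)>\sigma(2)^2$. We write $x\in\cG(\gamma)$
if $x$ is Gaussian as above and $\E[x_k^2]\le\gamma(k)^2$ for all $k$.
\end{assumption}

The class $\cG(\gamma)$ contains every fixed $x$ with $\abs{x_k}\le\gamma(k)$. It
also contains the prior of Bauer and Rei{\ss}, under which the $x_k$ are independent
and $N(0,\gamma(k)^2)$-distributed.

The following condition is used only for the upper bound in the main theorem.

\begin{definition}\label{DefTame}
Let $h(k)=\lceil9\alpha^2+\log k\rceil$. A positive non-decreasing sequence $f$ is
\emph{tame} with constant $B$ if
\[
\frac{f(k+h(k))}{f(\max\{k-h(k),1\})}\le B\Big(\frac{f(k)}{f(1)}\Big)^{1/(2h(k))},
\qquad k\ge1 .
\]
It is \emph{doubling} with constant $B$ if $f(2k)\le Bf(k)$ for all $k$.
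\end{definition}

Doubling sequences are tame. Since $h(k)^2=o(k)$, so is every non-decreasing
$f(k)\asymp k^\nu\exp(ak^\eta)$ with $\nu,a,\eta\ge0$. Multiplication by a noise
level does not change $B$.

\subsection{Choosing the regularization parameter}

The rule is built from the weighted quasi-optimality functional
\[
z_k=\norm{\xh k-\xh{k-1}}/w(k)=\abs{\tilde x_k}/w(k),\qquad \xh0:=0,
\]
which is almost surely positive. For positive numbers $a_1,\dots,a_J$ let
\[
g(a_1,\dots,a_J)=\Big(\prod_{j=1}^Ja_j\Big)^{1/J}
\Big(1+\frac1J\sum_{j=1}^{J-1}\Big\lvert\log\frac{a_{j+1}}{a_j}\Big\rvert\Big).
\]
For $1\le m<n$ we set
\[
F(m,n,J)=\big(W(n)-W(m)+Jw(n)^2\big)^{1/2}\,g(z_{n+1},\dots,z_{n+J}),\qquad
q(n)=\min_{j\le n}\frac{z_j}{(n+1-j)^3}.
\]

\begin{definition}\label{DefRule}
With $\kappa=32K^2$ and $J$ running through the integers, let
\[
T(m,n)=\kappa\inf_{J\ge9\alpha^2}\Big(\frac{F(m,n,J)^J}{q(n)^\alpha}\Big)^{1/(J-\alpha)}.
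\]
The chosen cut-off level is
\[
n^*=\min\big\{m\ge1:\ \norm{\xh n-\xh m}\le T(m,n)\text{ for all }n>m\big\}.
\]
\end{definition}

The rule depends on the data, on $w$, $K$ and $\alpha$, and on nothing else. Its
outer form is that of Lepski (1990), with thresholds depending on both indices as
in Spokoiny and Willrich (2019) and Li and Werner (2023). The difference lies in the
thresholds, which are computed here from the $z_k$.

\begin{remark}
If only $M$ coefficients are observed, one restricts to $n+J\le M$, with
$\inf\emptyset=\infty$. This can only raise the thresholds, and each upper bound
below uses just one finite window $n+1,\dots,n+J$. The upper bounds therefore remain
valid as soon as that window has been observed.
\end{remark}

\subsection{Intuition for the proof}

Suppose the coefficients up to the index $k$ carry an energy $r^2$. Could they be
pure noise? If $\theta$ equals $t$ on this range, an energy $t^2W(k)$ is typical,
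and an energy $t^2(W(k)+uw(k)^2)$ has a probability roughly like $e^{-u}$. By
monotonicity the later $z_j$ should then be at least of size $t$. Each smaller
one is an accident of probability about $z_j/t$. These accidents together have
probability about $e^{-V}$, where $V=\sum_j\log_+(t/z_j)$ is the volume between
the level $\log t$ and the graph of $\log z_j$.

The most plausible explanation by noise minimizes $u+V$. Let $I$ be this minimum.
An estimator that keeps the coefficients then adds about $r^\alpha e^{-I}$ to its
$\alpha$th error moment at $x=0$. The oracle error at $x=0$ is $\sigma(1)$, so the
coefficients can be kept when $I>\alpha\log(r/\sigma(1))$ and must be discarded
otherwise. Tying the confidence to the size of the possible error in this way is
familiar from the risk hull method of Cavalier and Golubev (2006).

The test $\norm{\xh n-\xh m}>T(m,n)$ is an empirical form of this inequality. The
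running minimum $q(n)$ of the quasi-optimality functional replaces the unknown
$\sigma(1)$. The second factor in $g$ pays for the unknown shape of the valley.
Without it, the small ball probability of the geometric mean would contain
logarithmic factors.

\section{The mathematical analysis}\label{SecAnalysis}

We first define the rate and then show that it is both attainable and unavoidable.
Afterwards we describe two situations in which nothing is lost by not knowing the
noise.

\subsection{The rate}

\begin{definition}\label{DefRate}
Under Assumption~\ref{AssEnv} let
\[
v(j)=\frac{\max\{\gamma(j),\sigma(j)\}}{w(j)},\qquad
V(t)=\sum_{j\ge2}\log_+\frac{t}{v(j)}\in[0,\infty].
\]
For $0<r<\sqrt{b(1)}$ let $k(r)=\min\{k: b(k)\le r^2\}\ge2$ and
\[
I(r)=\inf_{u\ge0}\bigg\{u+V\bigg(\frac{r}{\sqrt{W(k(r))+u\,w(k(r))^2}}\bigg)\bigg\}.
\]
The \emph{water-filling rate} is
\[
\rho=\rho(\gamma,\sigma,w)=\sup\Big\{r\in\big[\sigma(1),\sqrt{b(1)}\big):\
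I(r)\le\alpha\log\frac r{\sigma(1)}\Big\}.
\]
\end{definition}

The last set contains $\sigma(1)$, because $V(t)=0$ for $t\le\theta(1)=\sigma(1)$.
The index $k(r)$ is the first cut-off with bias at most $r$, and $I(r)$ is the cost
of explaining an energy $r^2$ at this index by noise.

\subsection{Main result}

The first step shows that stopping late does little harm, however fast or
irregularly the noise grows.

\begin{proposition}\label{PropBasic}
The index $n^*$ is almost surely finite, and for every $k\ge1$
\begin{equation}\label{EqBasic}
R_\alpha(\xh{n^*})\le C\big(\sqrt{b_x(k)+s(k)}+\theta(k+1)\big)
+\norm{T(n^*,k)\ind_{\{n^*<k\}}}_\alpha .
\end{equation}
For $x=0$ we have $R_\alpha(\xh{n^*})\le C\sigma(1)$. The constant $C$ depends only
on $\alpha$ and $K$.
\end{proposition}

An estimator can always be tailored to one pair $(\gamma,\sigma)$. A lower bound
for adaptation must therefore ask something of it elsewhere. We only ask for the
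oracle order at the zero solution.

\begin{definition}\label{DefCal}
An estimator $\hat x$ is \emph{calibrated} with constant $K_0$ if, for $x=0$,
independent standard normal $\xi_k$ and every noise sequence $\sigma'\in\cS(w)$, it
satisfies $R_\alpha(\hat x)\le K_0\sigma'(1)$.
\end{definition}

By Proposition~\ref{PropBasic}, $\xh{n^*}$ is calibrated.

\begin{theorem}\label{ThmMain}
Let Assumptions~\ref{AssMono}, \ref{AssNoise} and \ref{AssEnv} hold.
\begin{enumerate}
\item[(a)] Suppose that $w$ and $\theta$ are tame with constant $B$, and put
$\Lambda=\sup\{\theta(j+1)/\theta(j):\theta(j)\le2\rho\}$. Then
\[
\sup_{x\in\cG(\gamma)}R_\alpha(\xh{n^*})\le C\,(1+\log\Lambda)^2\,\rho(\gamma,\sigma,w),
\qquad C=C(\alpha,K,B).
\]
\item[(b)] Suppose that the $\xi_k$ are independent and standard normal. Then every
estimator $\hat x$ that is calibrated with constant $K_0$ satisfies
\[
\sup_{x\in\cG(\gamma)}R_\alpha(\hat x)\ge c\,\rho(\gamma,\sigma,w),
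\qquad c=c(\alpha,K_0)>0 .
\]
\end{enumerate}
\end{theorem}

Part (b) needs no tameness and is not restricted to cut-off estimators. It holds at
each pair $(\gamma,\sigma)$ separately. Thus, for tame $w$ and $\theta$ with bounded
$\Lambda$, no calibrated estimator improves on $\xh{n^*}$ by more than a constant
even at one pair. Both bounds are non-asymptotic, and neither asks for any
regularity of $\gamma$ beyond monotonicity.

\begin{remark}
A weaker calibration only reduces the volume of water. Suppose the risk at zero is at
most $\epsilon$ for all $\sigma'\in\cS(w)$ with $\sigma'(1)=\sigma(1)$. The proof of
(b) with $M=1$ then gives the lower bound $cr$ for every $r$ with
$I(r)\le\alpha\log(r/\epsilon)-C$, where $c$ and $C$ depend only on $\alpha$.
\end{remark}

\subsection{When the oracle order is attained}

For moderately ill-posed problems neither a prior nor an envelope is needed.

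\begin{theorem}\label{ThmOracle}
\begin{enumerate}
\item[(a)] If $\sigma\in\cS(w)$ is doubling with constant $B$, then for every fixed
$x\in X$
\begin{equation}\label{EqOracle}
R_\alpha(\xh{n^*})^2\le C\min_{k\ge1}\big(b_x(k)+s(k)\big),\qquad C=C(\alpha,K,B).
\end{equation}
\item[(b)] Let $w=1$, $\sigma\in\cS(1)$, and let the $\xi_k$ be independent and
standard normal. If some calibrated estimator satisfies \eqref{EqOracle} at this
$\sigma$ for all fixed $x$, with any finite constant, then $\sigma$ is doubling.
\end{enumerate}
\end{theorem}

The caution built into the thresholds does not spoil the average case either.

\begin{theorem}\label{ThmAverage}
Let $w=1$ and let the $x_k$ be independent and $N(0,\gamma(k)^2)$-distributed, with
$\gamma$ non-increasing and $b=b_x$. Suppose there are integers
$0=\ell(0)<\ell(1)<\dots$ and constants $c_b>1$, $C_b$, $C_s$, $C_\ell$ such that
$s(\ell(1))\le b(\ell(1))$ and, for all $n\ge1$ and $0\le i\le n$,
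\begin{gather*}
c_b\,b(\ell(n+1))\le b(\ell(n))\le C_b\,b(\ell(n+1)),\qquad
s(\ell(n+1))\le C_s\,s(\ell(n)),\\
\ell(i+1)-\ell(i)\le C_\ell\,(\ell(n+1)-\ell(n)).
\end{gather*}
Then \eqref{EqOracle} holds with $C=C(\alpha,K,c_b,C_b,C_s,C_\ell)$.
\end{theorem}

The first displayed line is part of the assumption of Bauer and Rei{\ss} (2008).
Monotonicity of $\gamma$ and $\sigma$ and the second line are additional; the latter
holds for geometric and for equidistant subsampling. In return, $\ell$ need not be
known and $\alpha$ is not restricted.

\section{Application}\label{SecAppl}

We now evaluate the formula. All weights and factors in this section are tame, with
constants independent of the noise level $\delta$.

\subsection{White noise of unknown level}

Let $w=\lambda(1)/\lambda$ be tame and $\theta\equiv\delta$. Then $V(t)=0$ for
$t\le\delta$ and $V(t)=\infty$ for $t>\delta$. Hence
$I(r)=(r^2-s(k(r)))_+/\sigma(k(r))^2$, and $\rho$ is the supremum of all
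$r\in[\delta,\sqrt{b(1)})$ with
\begin{equation}\label{EqWhite}
r^2\le s(k(r))+\alpha\,\sigma(k(r))^2\log(r/\delta).
\end{equation}
The right-hand side is the variance plus a logarithmic penalty, of the type used
for known noise by Cavalier and Golubev (2006).

\subsection{Severely ill-posed problems}

Let $a,\beta>0$, $0\le a_0\le a$, and
\[
\gamma(k)=e^{-\beta(k-1)},\qquad\sigma(k)=\delta e^{a(k-1)},\qquad w(k)=e^{a_0(k-1)} .
\]
So we know that the noise grows at least at the exponential rate $a_0$, while the
true rate is $a$. Here $\Lambda=e^{a-a_0}$, and Theorem~\ref{ThmMain} determines the
optimal risk up to constants as $\delta\to0$. The best cut-off has maximal risk of order
$\delta^{\beta/(a+\beta)}$, and $k(r)=\beta^{-1}\log(1/r)+O(1)$.

For $a_0=a$, \eqref{EqWhite} gives
$\rho\asymp(\delta\sqrt{\abs{\log\delta}})^{\beta/(a+\beta)}$. This is the kind of
logarithmic loss that already occurs for known noise (Tsybakov 2000; Cavalier et al.\
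2004). For $a_0<a$ we obtain
\begin{equation}\label{EqSevere}
\rho\asymp\delta^{\beta/(a+\beta)}\,\abs{\log\delta}^{\eta}\,
\exp\bigg(\frac\beta{a+\beta}
\sqrt{\frac{2\alpha a(a-a_0)}{a_0+\beta}\,\abs{\log\delta}}\bigg),
\end{equation}
with $\eta=\beta/(4(a_0+\beta))$ if $a_0>0$ and $\eta=1/2$ if $a_0=0$.

To see this, note that $\log v$ is piecewise linear with slopes $-(a_0+\beta)$ and
$a-a_0$. Its two branches meet at the height $v_0=\delta^{(a_0+\beta)/(a+\beta)}$. For
bounded levels the trapezoidal rule gives
\[
V(v_0e^d)=c_0d_+^2+O(1),\qquad c_0=\frac{a+\beta}{2(a-a_0)(a_0+\beta)} .
\]
Write $r=\delta^{\beta/(a+\beta)}e^y$, so that
$\alpha\log(r/\delta)=\alpha a\abs{\log\delta}/(a+\beta)+\alpha y$. If $a_0>0$, then
$W(k)\asymp w(k)^2$, and the level in the definition of $I(r)$ has
$d=Y-\frac12\log(1+u)+O(1)$, where $Y=y(a_0+\beta)/\beta$. Minimization over $u$, with
$u\asymp Y$, gives $I(r)=c_0(Y-\frac12\log Y)^2+O(Y)$ for $Y\ge1$. If $a_0=0$, only
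$u=O(\abs{\log\delta})$ can matter. Then $d\ge y-\frac12\log\abs{\log\delta}-O(1)$, with
equality up to $O(1)$ for $y=o(\abs{\log\delta})$. In both cases, comparing $I(r)$ with
$\alpha\log(r/\delta)$ fixes $y$ up to $O(1)$ and yields \eqref{EqSevere}.

Formula \eqref{EqSevere} shows what partial knowledge of the noise is worth. It can
also be set against Theorem~\ref{ThmAverage} with $\ell(n)=n$. Under the prior of Bauer
and Rei{\ss}, the rule with $w=1$ has risk of order $\delta^{\beta/(a+\beta)}$, with no
extra factor. The whole loss is thus caused by giving up the lower bound on the signal.

For the backward heat equation, $\sigma(k)=\delta e^{ak^2}$, with $w=1$ and a fixed
envelope, we have $\log\Lambda=O(\sqrt{\abs{\log\delta}})$. The two bounds of
Theorem~\ref{ThmMain} then differ by a factor $O(\abs{\log\delta})$.

\section{Perspectives}\label{SecPersp}

We have not decided whether tameness and the factor involving $\Lambda$ can be removed
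from Theorem~\ref{ThmMain}(a). The lower bound uses Gaussian laws for $x$, and we do
not claim it for the smaller class of fixed $x$ with $\abs{x_k}\le\gamma(k)$.

The constants in Definition~\ref{DefRule} were chosen to keep the proofs short. They
are conservative, and we have made no numerical study. Finally, the rule uses the
singular basis. A version based only on Tikhonov solutions would need a new small ball
estimate, since their increments are strongly dependent.

\section{Proofs}\label{SecProofs}

The letters $c$ and $C$ denote positive constants that depend only on the parameters
named in the statement being proved. We shall use
$\norm{\tilde x_j}_p^2\le C_p(\E[x_j^2]+\sigma(j)^2)$, which follows from Gaussianity
of $x_j$ and Assumption~\ref{AssNoise}. We begin with two properties of $g$.

\begin{lemma}\label{LemG}
Let $J\ge2$.
\begin{enumerate}
\item[(i)] The set of $y\in\R^J$ with $g(\abs{y_1},\dots,\abs{y_J})\le t$ has Lebesgue
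measure at most $(4et)^J$.
\item[(ii)] For positive vectors $y$ and $a$,
$g(y)\le2g(a)\big(1+J^{-1}\sum_jy_j^2/a_j^2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In each of the $2^J$ orthants use the coordinates $S=\sum_j\log\abs{y_j}$ and
$\Delta_j=\log\abs{y_{j+1}/y_j}$, $j<J$. Then $dy=J^{-1}e^S\,dS\,d\Delta$, and the set is
given by $e^S\le t^J(1+\sum_j\abs{\Delta_j}/J)^{-J}$. Since
$\int_{\R_+^{J-1}}(1+\sum_j\Delta_j)^{-J}d\Delta=1/(J-1)!$, its measure is
\[
\frac{(2t)^J}{J}\cdot\frac{(2J)^{J-1}}{(J-1)!}\le(4t)^J\frac{J^J}{J!}\le(4et)^J .
\]
(ii) Let $E_+$ and $E_-$ be the averages of the positive and negative parts of
$\log(y_j/a_j)$. The geometric means of $y$ and $a$ differ by the factor $e^{E_+-E_-}$.
By the triangle inequality, the second factor of $g(y)$ is at most that of $g(a)$ times
$1+2(E_++E_-)\le2e^{E_++E_-}$. So $g(y)\le2g(a)e^{2E_+}$, and by Jensen's inequality
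$e^{2E_+}\le J^{-1}\sum_j\max\{1,y_j^2/a_j^2\}$.
\end{proof}

\begin{lemma}\label{LemT}
Let $n\ge1$, $J\ge9\alpha^2$, $S>0$, and let $a=(a_{n+1},\dots,a_{n+J})$ be positive with
\begin{equation}\label{EqMajor}
\frac1J\sum_{j=n+1}^{n+J}\frac{\E[x_j^2]+\sigma(j)^2}{w(j)^2a_j^2}\le C_0 .
\end{equation}
Put $H=\big((S\,g(z_{n+1},\dots,z_{n+J}))^J/q(n)^\alpha\big)^{1/(J-\alpha)}$ and
$\bar q(n)=\E[q(n)^{-1/2}]^{-2}$. Then, with constants depending on $\alpha$, $K$, $C_0$,
\[
\norm H_{2\alpha}\le C\Big(\frac{(S\,g(a))^J}{\bar q(n)^\alpha}\Big)^{1/(J-\alpha)},
\qquad \bar q(n)\ge c\,\sigma(1)n^{-5}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{LemG}(ii) and Minkowski's inequality give
$\norm{g(z_{n+1},\dots,z_{n+J})}_{8\alpha}\le Cg(a)$. We have $J/(J-\alpha)\le2$ and
$4\alpha^2/(J-\alpha)\le1/2$. By Jensen's inequality the latter implies
$\norm{q(n)^{-\alpha/(J-\alpha)}}_{4\alpha}\le\bar q(n)^{-\alpha/(J-\alpha)}$. The first
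claim follows from the Cauchy--Schwarz inequality. Next,
\begin{equation}\label{Eqq}
\E[q(n)^{-1/2}]\le\sum_{j\le n}(n+1-j)^{3/2}\,\E[z_j^{-1/2}].
\end{equation}
A variable $Y$ with density at most $D$ satisfies $\E[\abs Y^{-1/2}]\le C\sqrt D$. The
density of $\tilde x_j/w(j)$ is at most $K/\theta(j)\le K/\sigma(1)$, which gives the
second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropBasic}]
Fix $k$. For $k\le m<n$ let $N(m,n)^2=\sum_{m<j\le n}\sigma(j)^2\xi_j^2$, and put
\[
Z=\sum_{k\le m<n}N(m,n)\ind_{\{2N(m,n)>T(m,n)\}},\qquad
\zeta=\min\{\norm{z_k}_{2\alpha},\norm{z_{k+1}}_{2\alpha}\}.
\]
We first show that $\norm Z_\alpha\le C\zeta$. Fix $m$, $n$ and $J$. Write $N=N(m,n)$,
$S^2=W(n)-W(m)+Jw(n)^2$ and $U=N/(\theta(n)S)$. As $\sigma(j)\le\theta(n)w(j)$ for
$j\le n$, Assumption~\ref{AssNoise} gives $\norm U_{2J}\le\sqrt2K$. The event
$\{2N>T(m,n)\}$ is the union over $J$ of
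\[
\Omega_J=\big\{S^Jg(z_{n+1},\dots,z_{n+J})^J<q(n)^\alpha(2N/\kappa)^{J-\alpha}\big\}.
\]
Condition on $x,\xi_1,\dots,\xi_n$. This fixes $N$ and $q(n)$, and the vector
$(\tilde x_j/w(j))_{n<j\le n+J}$ has a conditional density at most $(K/\theta(n))^J$.
By Lemma~\ref{LemG}(i), $\Omega_J$ has conditional probability at most
$(4eK/(\theta(n)S))^Jq(n)^\alpha(2N/\kappa)^{J-\alpha}$. Therefore
\[
\E[N^\alpha\ind_{\Omega_J}]
\le\Big(\frac\kappa2\Big)^\alpha\Big(\frac{8eK}\kappa\Big)^J\E[U^Jq(n)^\alpha]
\le\Big(\frac\kappa2\Big)^\alpha\Big(\frac{8\sqrt2eK^2}\kappa\Big)^J
\norm{q(n)}_{2\alpha}^\alpha .
\]
Since $8\sqrt2e<31$, this is summable over $J$. Moreover,
$q(n)\le(n-k)^{-3}\min\{z_k,z_{k+1}\}$. So the $(m,n)$ term of $Z$ has $L^\alpha$-norm at
most $C\zeta(n-k)^{-3}$. There are $n-k$ values of $m$ for each $n$, and
$\norm Z_\alpha\le C\zeta$ follows.

Now suppose that $k<n^*\le\infty$, and let $m_0=k$. As long as $m_i<n^*$, the definition
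of $n^*$ provides an index $m_{i+1}>m_i$ with
$\norm{\xh{m_{i+1}}-\xh{m_i}}>T(m_i,m_{i+1})$. Consider one such step $(m,n)$. The norm
$\norm{\xh n-\xh m}$ is at most twice the larger of $(\sum_{m<j\le n}x_j^2)^{1/2}$ and
$N(m,n)$. If the larger one is $N(m,n)$, then $2N(m,n)>T(m,n)$. The steps are disjoint
and cover all indices $k<j\le n^*$, so
\begin{equation}\label{EqChain}
\sum_{k<j\le n^*}\tilde x_j^2\le4\sum_{j>k}x_j^2+4Z^2 .
\end{equation}
The right-hand side is almost surely finite. On the other hand, given $x$ and the earlier
noise, $\abs{\tilde x_j}>\sigma(1)/(4K)$ has probability at least $1/2$. So this happens
infinitely often almost surely, and $n^*<\infty$.

On $\{n^*<k\}$ we have $\norm{\xh k-\xh{n^*}}\le T(n^*,k)$. By Minkowski's inequality,
$R_\alpha(\xh k)$ and $\norm{(\sum_{j>k}x_j^2)^{1/2}}_\alpha$ are at most
$C\sqrt{b_x(k)+s(k)}$. With \eqref{EqChain} this proves \eqref{EqBasic} with $\zeta$ in
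place of $\theta(k+1)$. It remains to note that
$\zeta\le\norm{z_{k+1}}_{2\alpha}\le C(\sqrt{b_x(k)}+\theta(k+1))$. For $x=0$ take $k=1$
and use $\zeta\le\norm{z_1}_{2\alpha}\le C\sigma(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}(a)]
Let $x\in\cG(\gamma)$, $r=2\rho$ and $L=\alpha\log(r/\sigma(1))$. If $r^2\ge b(1)$, the claim
follows from \eqref{EqBasic} with $k=1$, because $\theta(2)\le\sigma(2)<\sqrt{b(1)}$. So
let $r^2<b(1)$. Put $k=k(r)$, $h=h(k)$ and $t(u)=r/\sqrt{W(k)+uw(k)^2}$. As $r>\rho$,
\begin{equation}\label{EqAbove}
u+V(t(u))>L>0\qquad\text{for all }u\ge0 .
\end{equation}

\emph{Step 1: the valley.} The sequence $v$ is the maximum of the non-increasing null
sequence $\gamma/w$ and the non-decreasing sequence $\theta$. Let $p$ be its first minimizer
on $\{2,3,\dots\}$. Then $v$ is non-increasing on $[2,p]$ and non-decreasing from $p$ on, and
\begin{equation}\label{EqValley}
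v(j)=\frac{\gamma(j)}{w(j)}\quad(2\le j<p),\qquad
\frac{v(j)}{v(p)}\le\frac{\theta(j)}{\theta(p)}\quad(j\ge p).
\end{equation}
We claim that $k<p$. Indeed, $r'=r/\sqrt2$ also exceeds $\rho$. So $I(r')>0$, and taking
$u=0$ shows $v(p)^2W(k(r'))<r'^2$. Since $\gamma(j)\le v(p)w(j)$ for $j\ge p$, we obtain
$b(p-1)\le v(p)^2W(k(r'))+b(k(r'))\le r^2$.

\emph{Step 2: a window.} We construct an integer $J\ge h$ and a set of consecutive indices
$\cJ=\{k'+1,\dots,k'+J\}$ with $k'\ge1$ such that, for $t=t(J)$,
\begin{equation}\label{EqWindow}
\{p\}\cup\{j\ge2:v(j)<t\}\subset\cJ,\qquad\max_{j\in\cJ}v(j)\le Ct,\qquad V(t)\ge L-CJ .
\end{equation}
Let $J_0$ be the smallest integer $i\ge0$ for which at most $i$ indices $j\ge2$ satisfy
$v(j)<t(i)$. It exists because $t(i)\to0$, and $J_0\ge1$ by \eqref{EqAbove}. The interval
$\{j\ge2:v(j)<t(J_0-1)\}$ has at least $J_0$ elements. Hence it contains an interval
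$\cJ_0$ of exactly $J_0$ elements that includes $p$ and all $j\ge2$ with $v(j)<t(J_0)$. Note
that $t(J_0-1)\le\sqrt2\,t(J_0)$. If $J_0\ge h$, then $J=J_0$ and $\cJ=\cJ_0$ satisfy
\eqref{EqWindow}, by \eqref{EqAbove}.

Suppose that $J_0<h$, and put $\Delta=\log(\theta(p+h)/\theta(p))$. Since
$v(p+J_0)\ge t(J_0)$, \eqref{EqAbove} and \eqref{EqValley} give
\[
L<J_0+J_0\log\frac{v(p+J_0)}{v(p)}\le h(1+\Delta).
\]
Furthermore $r\ge t(J_0-1)w(k)>\theta(p)w(k)$, so both $\theta(p)/\theta(1)$ and $w(k)$ are
at most $e^L$. As $h\le h(p)$, tameness of $\theta$ yields
$\Delta\le\log B+L/(2h)\le\log B+(1+\Delta)/2$. Thus $\Delta\le C$ and $L\le Ch$. Tameness
of $w$ now gives $w(k)\le Cw(\max\{k-h,1\})$. Since $h\le Ck$, it follows that
$W(k)\ge chw(k)^2$, and hence $t(J_0)\le Ct(h)$. We take $J=h$ and extend $\cJ_0$ to the
right until it has $h$ elements. On the added indices $v\le e^\Delta v(p)\le Ct(h)$. The last
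condition in \eqref{EqWindow} holds because $L\le Ch$.

\emph{Step 3: a cut-off.} Let $n$ be the largest index $n\le k'$ with $Jt^2w(n)^2\le r^2$.
Then $\min\{k,k'\}\le n<p$. If $n\ge k$, then $b(n)\le r^2$. Otherwise $n=k'$, and
$\gamma(j)\le v(k'+1)w(j)\le Ctw(j)$ for all $j>n$. In either case
\[
b(n)\le Ct^2W(k)+r^2\le Cr^2 .
\]
For $k<j\le k'$ we have $\gamma(j)=v(j)w(j)\ge tw(j)$, by \eqref{EqValley} and
\eqref{EqWindow}. Summing the squares gives
\[
t^2W(n)\le t^2W(k)+b(k)\le2r^2,\qquad n-k\le\frac{r^2}{t^2w(k)^2}\le k+J .
\]
In particular $\log n\le CJ$. As $\theta(n+1)\le v(p)\le Ct$ and $t\le r$, we also get
\begin{equation}\label{EqFirst}
b(n)+s(n)+\theta(n+1)^2\le Cr^2 .
\end{equation}
Each index $n<j\le k'$ exceeds $k$ and satisfies $v(j)\ge t$ and $Jt^2w(j)^2>r^2$. Therefore
\begin{equation}\label{EqGap}
k'-n\le\sum_{n<j\le k'}\frac{v(j)^2}{t^2}\le\frac{J\,b(k)}{r^2}\le J .
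\end{equation}

\emph{Step 4: the threshold.} Let $J'=k'-n+J\in[J,2J]$ and
$a=(v(n+1),\dots,v(n+J'))$. Then \eqref{EqMajor} holds with $J'$ and $C_0=2$. By
\eqref{EqWindow} and \eqref{EqGap},
\[
\sum_{j=n+1}^{n+J'}\log\frac{v(j)}t\le CJ-V(t)\le CJ-L,\qquad \max_ja_j\le Ct\sqrt J .
\]
Let $i$ be the first index $i\ge p$ with $v(i)\ge t$. Then $i\le p+J$, and
$\theta(j)<t\le2\rho$ for $p\le j<i$. So \eqref{EqValley} gives $t/v(p)\le\Lambda^J$. Since
$a$ first decreases and then increases, the total variation of $\log a$ is at most
$2\log(\max_ja_j/v(p))\le CJ(1+\log\Lambda)$. Altogether
\[
g(a)\le C(1+\log\Lambda)\,t\,e^{-L/J'} .
\]
Apply Lemma~\ref{LemT} with $S^2=W(n)+J'w(n)^2\le4r^2/t^2$. We have $T(m,n)\le\kappa H$ for all
$m<n$, and $e^{-L}=(\sigma(1)/r)^\alpha$. Hence
\[
\norm{T(n^*,n)\ind_{\{n^*<n\}}}_\alpha
\le C\big(C(1+\log\Lambda)\big)^{J'/(J'-\alpha)}\,n^{5\alpha/(J'-\alpha)}\,r
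\le C(1+\log\Lambda)^2r .
\]
Inserting this and \eqref{EqFirst} into \eqref{EqBasic}, with $n$ in place of $k$, completes
the proof.
\end{proof}

The lower bound is a change of measure argument in the spirit of Lepski (1990) and Brown and
Low (1996). Here the two hypotheses differ in the noise as well as in the signal.

\begin{proof}[Proof of Theorem~\ref{ThmMain}(b)]
We use a small ball bound obtained from the Laplace transform, as in Bauer and Rei{\ss}
(2008). If $Y_j\sim N(\mu,\tau^2)$, then $e^{-y}\le(1+2y)^{-1/2}$ gives, for $\eta>0$,
\[
\E[e^{-\eta Y_j^2}]=(1+2\eta\tau^2)^{-1/2}e^{-\eta\mu^2/(1+2\eta\tau^2)}
\le(1+2\eta\E[Y_j^2])^{-1/2}.
\]
Let $Y$ have independent Gaussian coordinates and $0<\E[\norm Y^2]<\infty$. Multiplying these
bounds and using Markov's inequality with $\eta=50/\E[\norm Y^2]$, we get
\begin{equation}\label{EqSmall}
\PP\big(\norm Y^2\le\E[\norm Y^2]/100\big)\le\sqrt e/10<0.17 .
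\end{equation}

Choose $r\ge\rho/2$ in the set defining $\rho$, and put $k=k(r)$ and
$L=\alpha\log(r/\sigma(1))$. Choose $u\ge0$ such that $t=r/\sqrt{W(k)+uw(k)^2}$ satisfies
$u+V(t)\le L+1$.

\emph{The two hypotheses.} Let $P$ be the law of the data for $x=0$ and the noise
$\sigma'\in\cS(w)$ given by
\[
\sigma'(1)=\sigma(1)/M,\qquad\sigma'(j)=\max\{\sigma(j),tw(j)/\sqrt2\}\quad(j\ge2),
\]
where $M\ge1$ is fixed below. Under the second hypothesis $Q$ the noise is $\sigma$, we have
$x_1=0$, and the $x_j\sim N(\mu_j,\tau_j^2)$, $j\ge2$, are independent with
\[
\tau_j^2=\min\{\gamma(j)^2/2,\ \sigma'(j)^2-\sigma(j)^2\},\qquad
\mu_j^2=\frac{ut^2w(k)^2}{2b(k-1)}\,\gamma(j)^2\ind_{\{j\ge k\}} .
\]
Since $ut^2w(k)^2\le r^2<b(k-1)$, this $x$ lies in $\cG(\gamma)$. Also
$\norm\mu^2=ut^2w(k)^2/2$ and $\sum_j\mu_j^2/\sigma'(j)^2\le u$.

\emph{The size of the signal.} Let $D=\sum_{j\ge2}\min\{\gamma(j)^2,t^2w(j)^2\}$. If
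$\gamma(k)\ge tw(k)$, then $D\ge t^2(W(k)-1)\ge t^2W(k)/2$. Otherwise
$D\ge b(k-1)>t^2W(k)$. The $j$th term of $D$ is at most $4\tau_j^2$ if $\theta(j)\le t/2$, and
at most $4\min\{\gamma(j)^2,\sigma(j)^2\}$ if not. Therefore
\[
r^2=t^2W(k)+2\norm\mu^2\le8\,\E_Q[\norm x^2]+8\sum_j\min\{\gamma(j)^2,\sigma(j)^2\}.
\]
Suppose first that the last sum is at least $r^2/16$. Take instead independent
$x_j\sim N(0,\gamma(j)^2)$. Given the data, $x-\hat x$ then has independent Gaussian coordinates
with variances at least $\min\{\gamma(j)^2,\sigma(j)^2\}/2$, and \eqref{EqSmall} yields
$R_\alpha(\hat x)\ge cr$. We may therefore assume that $\E_Q[\norm x^2]\ge r^2/16$. Then
$Q(\norm x\ge r/40)\ge0.83$ by \eqref{EqSmall}.

\emph{The likelihood ratio.} Under $Q$, the $\tilde x_j$, $j\ge2$, are independent with means
$\mu_j$ and variances $\omega_j^2=\sigma(j)^2+\tau_j^2\le\sigma'(j)^2$. Equality holds unless
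$\theta(j)<t/\sqrt2$. This is the case for only finitely many $j$, because $V(t)<\infty$, and
for those $j$ we have $\omega_j^2\ge w(j)^2\min\{v(j)^2,t^2\}/2$. Hence
$\sum_{j\ge2}\log(\sigma'(j)/\omega_j)\le V(t)$. The two laws of the data are thus equivalent,
and the coordinates $j\ge2$ contribute at most
\[
V(t)+\frac u2+Y,\qquad Y=\sum_{j\ge2}\frac{\mu_j(\tilde x_j-\mu_j)}{\sigma'(j)^2},
\]
to $\log(dQ/dP)$. Under $Q$, the variable $Y$ is centred normal with variance at most $u$. Let
\[
\Omega=\{\abs{\tilde x_1}\le\sigma(1)/M,\ Y\le2\sqrt u\}.
\]
On $\Omega$ the first coordinate contributes a factor of at most $\sqrt e/M$. Since
$2\sqrt u\le u/2+2$, we have $dQ/dP\le e^{L+4}/M$ on $\Omega$. By calibration and Markov's
inequality,
\[
Q(\Omega,\ \norm{\hat x}\ge r/80)\le\frac{e^{L+4}}M\Big(\frac{80K_0\sigma(1)}{Mr}\Big)^\alpha
=\frac{e^4}M\Big(\frac{80K_0}M\Big)^\alpha\le\frac1{6M},
\]
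if we take $M=\max\{1,480e^4K_0\}$. On the other hand, $\tilde x_1$ is independent of $(x,Y)$,
so
\[
Q(\Omega,\ \norm x\ge r/40)\ge\frac{0.48}M\,(0.83-0.03)\ge\frac1{3M}.
\]
Consequently $Q(\norm{\hat x-x}\ge r/80)\ge1/(6M)$, and
$R_\alpha(\hat x)\ge(6M)^{-1/\alpha}\rho/160$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmOracle}]
(a) Let $r^2$ be the minimum in \eqref{EqOracle}, and let $k$ be the largest index with
$s(k)\le r^2$. It is at least as large as the minimizer, so $b_x(k)\le r^2$. Put
$J=k+\lceil9\alpha^2\rceil$. Doubling implies $s(2j)\le2B^2s(j)$, so $s(k+J)\le Cr^2$. In
particular $\theta(k+1)\le Cr$. Condition \eqref{EqMajor} holds with $n=k$ and the constant
vector $a_j=r/(w(k)\sqrt k)$. Lemma~\ref{LemT} with $S=w(k)\sqrt{k+J}$ gives
\[
\norm{T(n^*,k)\ind_{\{n^*<k\}}}_\alpha\le Cr\,\big(k^5r/\sigma(1)\big)^{\alpha/(J-\alpha)} .
\]
The last factor is bounded, because $J-\alpha\ge k$ and $r^2<s(k+1)\le(k+1)B^{2k}\sigma(1)^2$.
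Now apply \eqref{EqBasic}.

(b) For $k\ge3$ let $\gamma(j)=\sigma(k)\ind_{\{j\le k\}}$. Then Assumption~\ref{AssEnv} holds and
$v\ge\sigma(k)$. For $r^2=(k-1)\sigma(k)^2/2$ we have $k(r)\ge(k+1)/2$. Hence
$r/\sqrt{k(r)}\le\sigma(k)$, so that $I(r)=0$ and $\rho\ge r$. Every $x\in\cG(\gamma)$ vanishes
almost surely beyond the index $k$. Applying \eqref{EqOracle} conditionally on $x$ and comparing
with Theorem~\ref{ThmMain}(b), we get
\[
k\,\sigma(k)^2\le Cs(k),\qquad k\ge3 .
\]
For large $k$ this means $s(k)\le s(k-1)/(1-C/k)$, and so $s(2k)\le Cs(k)$. It follows that
$2k\,\sigma(2k)^2\le Cs(2k)\le Ck\,\sigma(k)^2$ for all large $k$. Thus $\sigma$ is doubling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmAverage}]
Let $n\ge1$ be the largest index with $s(\ell(n))\le b(\ell(n))$. Put $k=\ell(n)$,
$d=\ell(n+1)-\ell(n)$ and $\mu^2=b(k)/d$. By monotonicity of $b$ and $s$, the minimum in
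\eqref{EqOracle} is at least $b(\ell(n+1))\ge b(k)/C_b$. With $J=d+\lceil9\alpha^2\rceil$ we have
$k+J\le\ell(n+1+\lceil9\alpha^2\rceil)$, so $s(k+J)\le Cb(k)$. In view of \eqref{EqBasic}, it
remains to bound the threshold term by $C\sqrt{b(k)}$.

Let $0\le i<n$ and $\ell(n-i-1)<j\le\ell(n-i)$. Since $\gamma$ is non-increasing,
\[
\gamma(j)^2\ge\frac{b(\ell(n-i))-b(\ell(n-i+1))}{\ell(n-i+1)-\ell(n-i)}\ge c\,c_b^i\mu^2,
\qquad k-j\le(i+1)C_\ell d .
\]
Hence $\gamma(j)\ge c\mu e^{c(k-j)/d}$ for all $j\le k$. The density of $\tilde x_j$ is at most
$1/\gamma(j)$, so
\begin{equation}\label{EqNeg}
\E[z_j^{-1/2}]\le C\mu^{-1/2}e^{-c(k-j)/d},\qquad j\le k .
\end{equation}
By \eqref{Eqq}, $\bar q(k)\ge c\mu d^{-5}$. Apply Lemma~\ref{LemT} at the index $k$, with
$S=\sqrt J$ and $a_j=\mu$. The resulting variable $H$ satisfies
\[
\norm H_{2\alpha}\le C\sqrt J\mu\,(\sqrt Jd^5)^{\alpha/(J-\alpha)}\le C\sqrt{b(k)} .
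\]
Let $i^*=\lfloor(k-n^*)_+/d\rfloor$. On $\{n^*<k\}$ we have $k-n^*+J\le(i^*+2)J$, and therefore
\begin{equation}\label{EqUnder}
\norm{\xh k-\xh{n^*}}\le T(n^*,k)\le\kappa(i^*+2)H .
\end{equation}
For $1\le i\le k/d$ let $Y_i$ be the average of $z_j^{-1/2}$ over $k-id<j\le k-(i-1)d$. By
\eqref{EqNeg}, $\E[Y_i]\le C\mu^{-1/2}e^{-ci}$. On $\{i^*=i\}$ all these $j$ lie in $(n^*,k]$.
Jensen's inequality and \eqref{EqUnder} then give $Y_i^2\,\kappa(i+2)H/\sqrt d\ge1$. Taking fourth
roots and using the Cauchy--Schwarz inequality, we obtain
\[
\PP(i^*=i)\le C(i+2)^{1/4}\,\E[Y_i]^{1/2}\,\E\big[(H/\sqrt d)^{1/2}\big]^{1/2}
\le C(i+2)^{1/4}e^{-ci}.
\]
Thus $\norm{i^*+2}_{2\alpha}\le C$. A last application of the Cauchy--Schwarz inequality to
\eqref{EqUnder} shows that $\norm{T(n^*,k)\ind_{\{n^*<k\}}}_\alpha\le C\sqrt{b(k)}$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

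Bakushinskii, A.~B. (1984). Remarks on choosing a regularization parameter using the
quasi-optimality and ratio criterion. \emph{USSR Comput. Math. Math. Phys.} 24(4), 181--182.

Bauer, F. (2010). Applying Lepskij-balancing in practice. arXiv:1008.0657.

Bauer, F. and M. Rei{\ss} (2008). Regularization independent of the noise level: an analysis of
quasi-optimality. \emph{Inverse Problems} 24, 055009.

Brown, L.~D. and M.~G. Low (1996). A constrained risk inequality with applications to
nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.

Cavalier, L. and Yu. Golubev (2006). Risk hull method and regularization by projections of
ill-posed inverse problems. \emph{Ann. Statist.} 34, 1653--1677.

Cavalier, L., Yu. Golubev, O. Lepski and A. Tsybakov (2004). Block thresholding and sharp adaptive
estimation in severely ill-posed inverse problems. \emph{Theory Probab. Appl.} 48, 426--446.

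Cavalier, L., G.~K. Golubev, D. Picard and A. Tsybakov (2002). Oracle inequalities for inverse
problems. \emph{Ann. Statist.} 30, 843--874.

Golubev, Yu. (2011). Adaptive spectral regularizations of high dimensional linear models.
arXiv:1112.5890.

Harrach, B., T. Jahn and R. Potthast (2020). Beyond the Bakushinskii veto: regularising linear
inverse problems without knowing the noise distribution. \emph{Numer. Math.} 145, 581--603.

Jahn, T. (2022). Noise level free regularisation of general linear inverse problems under
unconstrained white noise. arXiv:2207.05997.

Kindermann, S. and A. Neubauer (2008). On the convergence of the quasioptimality criterion for
(iterated) Tikhonov regularization. \emph{Inverse Probl. Imaging} 2, 291--299.

Kindermann, S., S. Pereverzyev Jr. and A. Pilipenko (2018). The quasi-optimality criterion in the
linear functional strategy. \emph{Inverse Problems} 34, 075001.

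Kindermann, S. and K. Raik (2018). Heuristic parameter choice rules for Tikhonov regularisation
with weakly bounded noise. arXiv:1809.06108.

Lepski, O.~V. (1990). On a problem of adaptive estimation in Gaussian white noise.
\emph{Theory Probab. Appl.} 35, 454--466.

Li, H. and F. Werner (2023). Adaptive minimax optimality in statistical inverse problems via
SOLIT -- Sharp Optimal Lepskii-Inspired Tuning. arXiv:2304.10356.

Spokoiny, V. and N. Willrich (2019). Bootstrap tuning in Gaussian ordered model selection.
\emph{Ann. Statist.} 47, 1351--1380.

Tikhonov, A.~N. and V.~Y. Arsenin (1977). \emph{Solutions of Ill-Posed Problems}. Wiley, New York.

Tsybakov, A. (2000). On the best rate of adaptive estimation in some inverse problems.
\emph{C. R. Acad. Sci. Paris S\'er. I} 330, 835--840.

\endgroup
\end{document}
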